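# AuditedPooling: Optimal Regret for Pooled Bandits in mHealth When Heterogeneity Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile health (mHealth) study treats many users at once, and a bandit algorithm can learn faster by pooling their data. For $N$ users, $d$ features and $T$ binary decisions, Tomkins, Liao, Klasnja and Murphy proved that a mixed effects bandit has regret $\tilde O(dN\sqrt T)$. Three challenges remain: 1) this rate is not optimal, 2) it does not improve when users are alike, and how alike they are is unknown, and 3) contexts respond to the course of the study. We develop AuditedPooling to address all three. Its regret is $\tilde O(\sqrt{dNT})$ for arbitrary adaptive contexts. When contexts respond to past treatments but not to past rewards, the same algorithm has regret $\tilde O\big(\sqrt{(\Gamma+(dN)^{1/3})T}\big)$. Here $\Gamma\in[d,3dN]$ is an effective number of parameters, determined by the unknown covariance of the random effects. We prove that these rates are jointly optimal up to logarithms for long horizons, including the term $(dN)^{1/3}$, and we determine the whole trade-off between the two guarantees.

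## 1 Introduction

An mHealth application repeatedly decides whether to send a treatment, such as a suggestion to walk. Each user supplies few and noisy observations, so it is attractive to share data across users. IntelligentPooling [1] does so with a mixed effects model, in which a user's weight vector is a population vector plus a personal random effect. The main theorem of [1] bounds the regret of a variance-inflated version of that algorithm, with fixed hyper-parameters, by $\tilde O(dN\sqrt T)$.

We ask for the best guarantee that a pooled algorithm can offer when the variance of the random effects is unknown.

### 1.1 Challenges

Identical users allow regret of order $\sqrt{dT}$, while unrelated users force $\sqrt{dNT}$. The two cases need different amounts of exploration. An algorithm that explores at the lower rate must notice that users differ before it has the data to estimate the differences. The differences may also lie along unknown directions of the feature space.

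A further challenge is that mHealth contexts are not fixed in advance. In the trial of [1], *dosage* is computed from past treatments, and other features are computed from past step counts, which also define the reward. We show that dependence on treatments costs nothing. Dependence on rewards can conceal heterogeneity, and guarding against it has a price that we determine.

### 1.2 Contributions

- *An algorithm with two simultaneous guarantees* (Theorem 1). AuditedPooling is minimax optimal, up to logarithms, for arbitrary contexts. It also adapts to the spectrum of the unknown random effects covariance whenever contexts do not depend on rewards. It is not told which case holds.
- *A goodness-of-fit test that adaptive contexts cannot evade* (Lemmas 3, 4 and 6). In dimension $D$ it detects squared error of order $D^{2/3}$, up to logarithms, under every adaptive design.
- *Matching lower bounds* (Theorem 2). Regret $R_0$ on identical users forces worst-case regret of order $(dN)^{2/3}T/R_0$, even when $R_0$ is only required for contexts that ignore rewards.

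Section 2 covers related work. Section 3 gives the algorithm and the theorems, and Section 4 their limitations. All proofs are in the appendices.

## 2 Related Work

### 2.1 Connections to pooled and hierarchical bandits

The analysis in [1] follows [2, 3]. Hong et al. [4] bound the Bayes regret of hierarchical Thompson sampling with known covariances, obtaining $\tilde O(\sqrt{dNT})$ for finitely many actions. Huang et al. [5] study optimal regret in a related hierarchical model. For a fixed action set, Sessa et al. [6] give frequentist bounds that range from $\tilde O(d\sqrt T)$ to $\tilde O(d\sqrt{NT})$ and adapt to a scalar measure of similarity. RoME [7] extends mixed effects bandits to complex baseline rewards. Jiang and Zhu [8] estimate the covariance by empirical Bayes, and their analysis assumes that it has full rank.

The rate $\tilde O(\sqrt{dNT})$ for adaptive contexts is, on its own, already known. It follows from SquareCB [10] in dimension $dN$. With that tuning, SquareCB explores just as heavily when all users are identical. Our contribution is to keep this rate while adapting to the population, and to find the exact limit of doing both.

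### 2.2 Connections to model selection

We select treatments by inverse gap weighting [9, 10]. Foster, Krishnamurthy and Luo [11] choose among linear models by exploiting the fact that misfit is cheaper to detect than to estimate. We use the same principle. Their work and its extension [12] assume i.i.d. contexts and, without strong diversity conditions, have regret that grows faster than $\sqrt T$. Misspecification tests are combined with inverse gap weighting in [13]. Trade-offs between the regrets on small and large models are known for general policy classes [14] and for linear bandits with many actions [15]. To our knowledge, the exponent $2/3$ in the dimension has not appeared in such a trade-off.

### 2.3 Connections to confidence sets and adaptive designs

Our first test is a weighted form of the risk estimates behind honest confidence balls [16, 17], which resolve squared error of order $\sqrt D$ for non-adaptive designs. Adaptive designs are known to make inference harder [18]. Our second test builds weights online so as to cancel a running remainder, an idea related to the decorrelation method of Deshpande et al. [19]. The analysis of our forecasts is the standard one for tempered posteriors, as in [20]. Our main lower bound uses the posterior splitting device of Aumann and Maschler [21].

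## 3 Audited Pooling

### 3.1 Overview

AuditedPooling keeps the Bayesian mixed effects model of [1] and learns the covariance of the random effects. A *budget* $B$ controls exploration and represents the number of parameters that the algorithm currently expects to learn. A random half of the observations is withheld from the model and used to audit its forecasts. A failed audit doubles the budget.

### 3.2 Problem formulation

At time $t\in[T]$ the algorithm sees a user $i(t)\in[N]$ and a context $S_t$. It chooses $A_t\in\{0,1\}$ and receives
$$R_t=f_t(A_t)+\epsilon_t,\qquad f_t(a)=\phi(S_t,a)^\top w_{i(t)} .$$
The features $\phi(s,a)\in\mathbb R^d$ and the fixed unknown weights $w_i$ have norm at most 1. As in the model of [1], the errors are independent Gaussians. Their variance is known, and we take it to be 1. The horizon $T$ is known. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_a f_t(a)-f_t(A_t)\Big).$$

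Let $D=dN$ and stack the weights into $\mathbf w\in\mathbb R^D$. Let $x_t(a)\in\mathbb R^D$ contain $\phi(S_t,a)$ in block $i(t)$ and zeros elsewhere, so that $f_t(a)=x_t(a)^\top\mathbf w$.

**Definition 1.** In general, $(i(t),S_t)$ is a function of past treatments, past rewards and an independent random seed. This function may depend on $\mathbf w$. We call such contexts *arbitrary*. They are *reward-blind* if the function does not use past rewards.

Reward-blind contexts include fixed sequences, features such as dosage, and any adversary who watches the treatments.

**Definition 2.** Let $w_{pop}=\frac1N\sum_i w_i$ and $u_i=w_i-w_{pop}$. Let $\nu_1\ge\dots\ge\nu_d$ be the eigenvalues of $\frac1N\sum_i u_iu_i^\top$. The *effective number of parameters* is
$$\Gamma=d+\min_{0\le r\le d}\Big\{r(N+d)+\sqrt{NT\textstyle\sum_{j>r}\nu_j}\Big\}.$$

Identical users have $\Gamma=d$. Random effects in an unknown $r$-dimensional subspace have $\Gamma\le d+r(N+d)$. Taking $r=\min(d,N)$ shows that $\Gamma\le 3D$. We also note that $\sum_i\|u_i\|^2\le N$.

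Throughout, $\delta\in(0,1)$ is a failure probability, and
$$L=3\log(8DT/\delta)\ge 6,\qquad G=D^{2/3}.$$

### 3.3 Audited pooling across bandit problems

**Model specification.** The working prior $\Pi$ on $\mathbb R^D$ is defined as follows. Draw $r$ uniformly from $\{0,\dots,d\}$, $m$ uniformly from $[3D]$, and $\Lambda$ uniformly from $[-1,1]^{d\times r}$. Set
$$\Sigma_u=(m/T)I+\Lambda\Lambda^\top .$$
Each user's weight vector is a shared $\mathcal N(0,I)$ vector plus an independent $\mathcal N(0,\Sigma_u)$ random effect. We do not assume that $\mathbf w$ is drawn from $\Pi$.

**Posterior distribution and forecasts.** A fair coin labels each time as a *training* time or an *audit* time. Define
$$\Pi_t(dv)\propto\exp\Big(-\tfrac14\sum_{s<t,\ s\text{ training}}(R_s-x_s(A_s)^\top v)^2\Big)\Pi(dv),$$
$$\hat f_t(a)=\int \operatorname{clip}(x_t(a)^\top v)\,\Pi_t(dv),$$
where clip is the projection onto $[-1,1]$.

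**Treatment selection.** With budget $B$, let $\gamma_t=\sqrt{T/B}$. The action with the smaller forecast has probability
$$\frac1{2+\gamma_t|\hat f_t(1)-\hat f_t(0)|}.\tag{1}$$
Write $p_t(a)$ for the resulting probabilities.

**Setting the budget.** The input $B_0\in[d,D]$ is the initial budget. Budgets lie in $\mathcal B=\{B_0,2B_0,4B_0,\dots,\bar B\}$, where $\bar B$ is the first such value that is at least $3D$. An *epoch* consists of the times that share one budget. Let $\mathcal I$ be the audit times of the current epoch so far. For $s\in\mathcal I$, the symbols $\phi_s,x_s,f_s,\hat f_s,p_s$ denote values at the chosen action. We apply two tests to these data.

*The fit test.* For each $b\in\mathcal B$ with $b\ge B$, set
$$\rho=\sqrt{b/B},\qquad \omega_s=\min\{\rho,1/p_s\},\qquad
\tau^2=\begin{cases}1,& b\ge N,\\ b/\sum_{s\in\mathcal I}\omega_s,& b<N.\end{cases}$$
Form the weighted mixed effects kernel on $\mathcal I$,
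$$\mathbf K_{ss'}=\sqrt{\omega_s\omega_{s'}}\;\phi_s^\top\phi_{s'}\big(1+\tau^2\mathbf 1\{i(s)=i(s')\}\big),\qquad Q=(I+\mathbf K)^{-1}.$$
With $\mathbf R=(\sqrt{\omega_s}R_s)_s$ and $\hat{\mathbf f}=(\sqrt{\omega_s}\hat f_s)_s$, let
$$Z_b=\|\mathbf R-\hat{\mathbf f}\|^2-\mathbf R^\top Q\mathbf R-\sum_s\omega_s(1-Q_{ss}).$$
The test rejects if $Z_b>130\,bL$ for some such $b$.

*The balance test.* Number the times in $\mathcal I$ as $s=1,\dots,n$. Let $y_s=R_s-\hat f_s$ and $\lambda=D^{-1/3}$. Starting from $\Omega_0=I/N$ and $z_0=0$, compute
$$\ell_s=x_s^\top\Omega_{s-1}^{-1}x_s,\qquad c_s=\frac{\ell_s}{\lambda+\ell_s},\qquad k_s=\frac{x_s^\top\Omega_{s-1}^{-1}z_{s-1}}{\lambda+\ell_s},$$
$$h_s=k_s+c_sy_s,\qquad g_s=y_s-h_s,\qquad z_s=z_{s-1}+g_sx_s,\qquad \Omega_s=\Omega_{s-1}+x_sx_s^\top .$$
Let $X$ have rows $x_s^\top$, let $\hat f=(\hat f_s)_s$, and set
$$U=\langle y,h\rangle-\sum_s c_s+\frac{\|k\|^2}{G}+\max_{v\in\mathbb R^D}\Big\{\langle Xv-\hat f,g\rangle-\frac{\|Xv-\hat f\|^2}4-\frac{\|v\|^2}{4N}\Big\}.$$
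The test rejects if $U>1000\,(B+G)L$.

> **Algorithm 1: AuditedPooling**
>
> Set $B=B_0$ and $\mathcal I=\emptyset$. For $t=1,\dots,T$:
> 1. Observe $i(t)$ and $S_t$, and compute $\hat f_t(0)$ and $\hat f_t(1)$.
> 2. Draw $A_t$ according to (1), toss the coin, and collect $R_t$.
> 3. At a training time, update the posterior. At an audit time, add $t$ to $\mathcal I$.
> 4. If $B<\bar B$, $\mathcal I\neq\emptyset$ and either test rejects, double $B$ and empty $\mathcal I$.

### 3.4 Intuition for the exponent 2/3

This subsection is informal. Suppose that each of the $D$ coefficients differs from the pooled value by a small amount of random sign. Suppose also that the data on each coefficient have total squared signal $\kappa\ll1$. The pooled model then has squared error $D\kappa$.

With reward-blind contexts, the posterior mean of a sign wanders to about $\sqrt\kappa$. Each coefficient contributes evidence $\kappa^2$ against pooling. Detection occurs when $D\kappa^2\approx1$, at squared error $\sqrt D$.

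An environment that watches rewards can withdraw contexts selectively. It can hold the posterior mean at order $\kappa$ while the withdrawal times look purely random. The evidence falls to $\kappa^3$ per coefficient, and detection is delayed until the squared error is $D^{2/3}$.

The balance test shows that no environment can hide more. It splits the residuals as $y=h+g$. Martingale bounds control the part $h$ with an error of about $\sqrt{D/\lambda}$. The part $g$ is controlled through its observed projection onto the features, whose squared length is about $\lambda D$ for pure noise. The two terms agree at $\lambda=D^{-1/3}$.

### 3.5 Regret

**Theorem 1.** *There is a universal constant $C$ such that, for every $B_0\in[d,dN]$ and every instance, AuditedPooling satisfies the following with probability at least $1-\delta$.*

*(a) For arbitrary contexts,*
$$\mathcal R(T)\le CL\Big(\sqrt{dNT}+(dN)^{2/3}\sqrt{T/B_0}\Big).$$

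*(b) For reward-blind contexts,*
$$\mathcal R(T)\le CL^2\sqrt{(\Gamma+B_0)\,T}.$$

*In particular, $B_0=\max\{d,(dN)^{1/3}\}$ gives $\tilde O(\sqrt{dNT})$ in (a) and $\tilde O\big(\sqrt{(\Gamma+(dN)^{1/3})T}\big)$ in (b).*

**Remark.** With this $B_0$, part (a) improves the bound of [1] by a factor $\sqrt{dN}$. If $N\le d^2$, part (b) is $\tilde O(\sqrt{\Gamma T})$, which for identical users is an improvement by a factor $N\sqrt d$. The simulations of [1], with $d=15$ and $N=32$, have $N\le d^2$.

**Theorem 2.** *Let $d\ge3$ and $T\ge d^2N$, and fix any algorithm.*

*(a) For every integer $M\in[d,dN]$, some instance with fixed contexts and $\Gamma\le2M$ has $\mathbb E\mathcal R(T)\ge\sqrt{MT}/16$.*

*(b) Let $R_0\ge d^{3/2}N$. Suppose that $\mathbb E\mathcal R(T)\le R_0$ whenever users are identical and contexts are reward-blind. Then some instance with arbitrary contexts has*
$$\mathbb E\mathcal R(T)\ge10^{-4}\,(dN)^{2/3}\,T/R_0-R_0 .$$

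*(c) Let $R_0\ge(dN)^{3/2}$. Suppose that $\mathbb E\mathcal R(T)\le R_0$ whenever users are identical and contexts are arbitrary. Then some instance has*
$$\mathbb E\mathcal R(T)\ge10^{-6}\,dN\,T/R_0-3R_0 .$$

*In all these instances users arrive on a fixed schedule, and a user's context does not depend on the history of other users.*

**Remark.** For $T\ge(dN)^2$, parts (a) and (b) show that the trade-off in Theorem 1 is optimal up to logarithms for every $B_0$. The subtracted $R_0$ matters only when $(dN)^{2/3}T/R_0=O(\sqrt{dNT})$, and then part (a) applies. In particular, a worst-case rate of $\tilde O(\sqrt{dNT})$ requires $B_0=\tilde\Omega((dN)^{1/3})$. Part (c) shows that Theorem 1(b) cannot be extended to arbitrary contexts.

For $T\ge(dN)^3$, the table gives the best worst-case regret, up to logarithms, among algorithms with regret $\tilde O(\sqrt{dT})$ on identical users.

| Contexts for which $\sqrt{dT}$ is required | Contexts in the worst case | Optimal worst-case regret |
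|---|---|---|
| reward-blind | reward-blind | $\sqrt{dNT}$ |
| reward-blind | arbitrary | $\sqrt{dNT}+d^{1/6}N^{2/3}\sqrt T$ |
| arbitrary | arbitrary | $N\sqrt{dT}$ |

AuditedPooling with $B_0=d$ and $\delta=1/T$ attains the first two rows at once. With its tests switched off, it attains the third (Appendix A).

## 4 Limitations

Like the theorem of [1], ours concerns a modification of IntelligentPooling that is updated after every decision. Our modification is larger, since rule (1) replaces Gaussian posterior sampling. We prove nothing new about the algorithm deployed in [1], and we report no experiments. Both tests use Gaussian errors of known variance.

We do not know how to integrate over $\Lambda$ in polynomial time. A polynomial-time version uses the uniform hyper-prior on $\{(m/T)I:m\in[3D]\}\cup\{I\}$, so that the posterior is a mixture of at most $3D+1$ Gaussians. Theorem 1 then holds with $\Gamma$ replaced by $\Gamma'=\min\{3D,\ d+\sqrt{NT\sum_j\nu_j}\}$ (see the note after Lemma 1). This version attains every entry of the table, but it does not exploit low rank.

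## 5 Conclusion

A pooled bandit can learn how much its users differ while keeping the minimax guarantee against arbitrary contexts. For long horizons, the cost is equivalent to learning $(dN)^{1/3}$ extra parameters, up to logarithms, and it is negligible when $N\le d^2$. It remains open what is possible when contexts depend only on a short window of recent rewards.

## A Regret Bound

Let $e_t(a)=f_t(a)-\hat f_t(a)\in[-2,2]$ and $\mathcal E=\sum_{t\le T}\sum_ap_t(a)e_t(a)^2$.

**Definition 3.** Fix a time in the epoch with budget $B$. Let $\mathcal J$ be the times of that epoch so far, and let $\mathcal I\subseteq\mathcal J$ be its audit times. For $b\in\mathcal B$ with $b\ge B$, take $\rho$ and $\omega_s$ from the fit test and define
$$E_b=\sum_{s\in\mathcal I}\omega_s\,e_s(A_s)^2,\qquad q_s(a)=\min\{\rho p_s(a),1\}.$$

For $b=B$ we have $\omega_s=1$ and $q_s=p_s$. In general $E_b\le\rho E_B$.

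Appendix B proves that the following hold simultaneously, at all times and for all $b$, with probability at least $1-\delta$. For arbitrary contexts (Lemmas 1, 2 and 4),
$$\mathcal E\le72\Gamma L,\qquad E_B\le76\Gamma L,\tag{2}$$
$$\sum_{s\in\mathcal J}\sum_aq_s(a)e_s(a)^2\le4E_b+16\rho L,\tag{3}$$
$$\mathcal R(T)\le\sum_t\Big(\max_af_t(a)-\sum_ap_t(a)f_t(a)\Big)+\sqrt{2TL},\tag{4}$$
$$U\ge\tfrac12E_B-11GL.\tag{5}$$
For reward-blind contexts, in addition (Lemmas 6 and 7),
$$U\le13E_B+43GL,\qquad Z_b\le\tfrac32E_b+12bL,\tag{6}$$
$$Z_b\ge\tfrac12E_b-21bL\quad\text{if } b\ge\Gamma.\tag{7}$$
Statements about $U$ and $Z_b$ apply when $\mathcal I\ne\emptyset$. Otherwise $E_b=0$.

*Proof of Theorem 1.* Let $a_t^*$ be an optimal action and let $\operatorname{gap}_t(a)=\max_{a'}\hat f_t(a')-\hat f_t(a)$. The $t$-th summand in (4) equals
$$e_t(a_t^*)-\operatorname{gap}_t(a_t^*)+\sum_ap_t(a)\operatorname{gap}_t(a)-\sum_ap_t(a)e_t(a).$$
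Rule (1) gives $\sum_ap_t(a)\operatorname{gap}_t(a)\le1/\gamma_t$. It also gives $\operatorname{gap}_t(a)\ge1/(\gamma_tp_t(a))-2/\gamma_t$ for both actions. Let $B_{\rm last}$ be the budget used at time $T$. By Cauchy–Schwarz,
$$\mathcal R(T)\le3\sqrt{TB_{\rm last}}+\sqrt{T\mathcal E}+\sqrt{2TL}+\sum_t\chi_t,\qquad \chi_t:=e_t(a_t^*)-\frac1{\gamma_tp_t(a_t^*)}.\tag{8}$$
We have $\chi_t\le2$, and the AM–GM inequality gives
$$\chi_t\le\frac{\gamma_t}4\sum_ap_t(a)e_t(a)^2.\tag{9}$$

The last times of the epochs contribute at most $2|\mathcal B|\le2L$ to $\sum_t\chi_t$. For each epoch, let $\mathcal J$ be the epoch without its last time. If $B<\bar B$, neither test rejected at the end of $\mathcal J$.

*Part (a).* Consider an epoch with $B<\bar B$. The balance test did not reject, so (5) gives $E_B\le2022(B+G)L$. By (3) with $b=B$ and by (9),
$$\sum_{t\in\mathcal J}\chi_t\le O\big(L\sqrt{T/B}\,(B+G)\big).$$
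The budgets form a geometric sequence and $\bar B<6D$. These bounds therefore sum to $O\big(L\sqrt{DT}+LG\sqrt{T/B_0}\big)$.

By (2) and (9), the epoch with budget $\bar B$ contributes at most $18\Gamma L\sqrt{T/\bar B}=O(L\sqrt{DT})$. The other terms of (8) are also $O(L\sqrt{DT})$.

*Part (b).* Let $b^*$ be the smallest element of $\mathcal B$ with $b^*\ge\Gamma$. Then $b^*\le\max\{B_0,2\Gamma\}$.

We first show that the budget never exceeds $b^*$. Suppose that $B=b^*$. By (2), $E_B\le76BL$, and so $E_b\le76\sqrt{bB}\,L\le76bL$ for all $b\ge B$. Now (6) gives $Z_b\le126bL$ and $U\le988BL+43GL$. Neither test rejects.

By (2) and (9), the epoch with budget $b^*$ contributes $O(L\sqrt{Tb^*})$ to $\sum_t\chi_t$.

Consider an epoch with $B<b^*$, and take $b=b^*$. The fit test did not reject, so (7) gives $E_b\le302bL$. Put $\eta=\sqrt{b/T}$, so that $\eta/\rho=1/\gamma_t$. At the action $a_t^*$,
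$$e_t\le\frac\eta{q_t}+\frac{q_te_t^2}{4\eta}\le\eta+\frac1{\gamma_tp_t}+\frac{q_te_t^2}{4\eta}.$$
Using (3) and $\rho\le b$, we obtain
$$\sum_{t\in\mathcal J}\chi_t\le T\eta+\frac{4E_b+16\rho L}{4\eta}=O(L\sqrt{Tb^*}).$$
There are at most $L$ epochs. Substituting into (8) proves (b). ∎

If the tests are switched off and $B=d$ throughout, then (2), (8) and (9) give $\mathcal R(T)=O(L\Gamma\sqrt{T/d})$ for arbitrary contexts. This is the upper bound in the third row of the table.

## B Supporting Lemmas

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We use three standard facts. The first two follow from Ville's inequality for the usual exponential supermartingales. For the third, see [22, Chapter 2].

**(F1)** Let $Y_s\in[0,M]$ be adapted, with conditional means $\bar Y_s$. Each of the following holds for all partial sums with probability at least $1-e^{-L}$:
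$$\sum Y_s\le2\sum\bar Y_s+ML,\qquad \sum\bar Y_s\le2\sum Y_s+2ML.$$

**(F2)** Let $\alpha_s$ be predictable and let $\eta>0$ be fixed. Each of the following holds for all partial sums with probability at least $1-e^{-L}$, the second provided that $\alpha_s\ge0$:
$$\sum\alpha_s\epsilon_s\ge-\frac\eta2\sum\alpha_s^2-\frac L\eta,\qquad \sum\alpha_s(\epsilon_s^2-1)\ge-\eta\sum\alpha_s^2-\frac L\eta .$$

**(F3)** Let $\epsilon\sim\mathcal N(0,I)$, and fix a vector $v$ and a matrix $M$, square in the second inequality. Each of the following holds with probability at least $1-2e^{-L}$:
$$|v^\top\epsilon|\le\|v\|\sqrt{2L},\qquad |\epsilon^\top M\epsilon-\operatorname{tr}M|\le2\|M\|_F\sqrt L+2\|M\|L,$$
$$\|M\epsilon\|^2\le2\|M\|_F^2+3\|M\|^2L.$$

Over all epochs, times and values of $b$, the failure probabilities below sum to at most $30|\mathcal B|^2Te^{-L}$. This is at most $\delta$, because $|\mathcal B|\le4D$. The probabilistic lemmas are stated outside these failure events.

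**Lemma 1.** *For arbitrary contexts, $\mathcal E\le72\Gamma L$.*

*Proof.* Let
$$W_t=\int\exp\Big(-\tfrac14\sum_{s\le t,\ s\text{ training}}\big[(R_s-x_s(A_s)^\top v)^2-\epsilon_s^2\big]\Big)\Pi(dv).$$
At a training time with action $a$, the expectation of $W_t/W_{t-1}$ over $\epsilon_t$ is
$$\int e^{-(x_t(a)^\top v-f_t(a))^2/8}\,\Pi_t(dv).$$
Clipping $x_t(a)^\top v$ increases the integrand, and $e^{-z/8}\le1-z/12$ on $[0,4]$. By Jensen's inequality the integral is at most $1-e_t(a)^2/12$. Averaging over the action and the coin shows that $W_t\exp\big(\frac1{24}\sum_{s\le t}\sum_ap_s(a)e_s(a)^2\big)$ is a supermartingale. Hence, with probability at least $1-e^{-L}$,
$$\mathcal E\le24(L-\log W_T).$$
It remains to prove that $-\log W_T\le2\Gamma L$ on every sample path.

Fix the hyper-parameters. The prior is then the law of $\Phi\zeta$ for a matrix $\Phi$ and a standard Gaussian vector $\zeta$. The blocks of $\zeta$ generate the shared vector, the factor scores and the isotropic effects. Let $\mathbf K^{\rm tr}$ be the corresponding kernel matrix on the training data. Evaluate the Gaussian integral, and bound the minimum of its exponent by the value at any $\zeta^*$ with $\Phi\zeta^*=\mathbf w$. This shows that, given the hyper-parameters, the integral defining $W_T$ is at least
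$$\det(I+\mathbf K^{\rm tr}/2)^{-1/2}\,e^{-\|\zeta^*\|^2/2}.\tag{10}$$

Take $r$ to attain the minimum in Definition 2, and take $m=\lceil\Gamma\rceil$. Let the columns of $\Lambda_0$ be the top $r$ orthonormal eigenvectors. Consider all $\Lambda$ whose entries are within $1/(DT)$ of those of $\Lambda_0$. These hyper-parameters have prior mass at least
$$\frac{(2DT)^{-dr}}{3D(d+1)}\ge e^{-\Gamma L}.$$
They satisfy $\|\Lambda-\Lambda_0\|\le1/(NT)$, and so $\|\Lambda\|\le2$.

Write $u_i=\Lambda(\Lambda_0^\top u_i)+u_i'$. Then
$$\sum_i\|\Lambda_0^\top u_i\|^2\le Nr,\qquad \Big(T\sum_i\|u_i'\|^2\Big)^{1/2}\le\sqrt{NT\textstyle\sum_{j>r}\nu_j}+1\le\Gamma .$$
We may therefore choose $\zeta^*$ with $\|\zeta^*\|^2\le1+Nr+\Gamma^2/m\le2\Gamma$.

The matrix $\mathbf K^{\rm tr}$ is a sum of three positive semidefinite matrices. The first has rank at most $d$ and trace at most $T$. The second has rank at most $Nr$ and trace at most $4T$. The third has trace at most $m\le2\Gamma$. Since $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices,
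$$\log\det(I+\mathbf K^{\rm tr})\le(d+Nr)L+2\Gamma\le\Gamma L+2\Gamma.$$
Together these bounds give $-\log W_T\le\frac32\Gamma L+2\Gamma\le2\Gamma L$. ∎

*Note.* For the finite hyper-prior of Section 4, use the case $r=0$ of this proof when $\Gamma'<3D$. Otherwise use $\Sigma_u=I$ in (10), with $\|\zeta^*\|^2\le1+N$ and log-determinant at most $DL$. The only other use of the formula for $\Gamma$ is in Lemma 7. It needs $T\sum_i\|u_i\|^2\le\Gamma^2$ whenever $\Gamma<N$, which also holds for $\Gamma'$.

**Lemma 2.** *For arbitrary contexts, (2), (3) and (4) hold, and $\sum_{t\le T}1/p_t(A_t)\le5TL$.*

*Proof.* Fix $B\le b$. Let $Y_s=\omega_se_s(A_s)^2$ at audit times of the epoch with budget $B$, and let $Y_s=0$ otherwise. Then $Y_s\le4\rho$. During that epoch, $\bar Y_s=\frac12\sum_aq_s(a)e_s(a)^2$. So (F1) gives (3), and for $b=B$ it gives $E_B\le\mathcal E+4L\le76\Gamma L$.

Inequality (4) is the Azuma–Hoeffding inequality for variables in $[0,2]$. Finally, $1/p_t(A_t)$ has conditional mean 2 and is at most $4\sqrt T$. By (F1) its sum is at most $4T+4\sqrt TL\le5TL$. ∎

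**Lemma 3.** *Fix $x_1,\dots,x_n$. In the balance test, $h=Hy$, $k=H'y$ and $\Omega_n^{-1/2}z_n=Fy$, for matrices that depend only on the $x_s$. They satisfy*
$$\|H\|\le1,\qquad\|I-H\|\le1,\qquad\|H'\|\le2,$$
$$\|H'\|_F^2\le\|H\|_F^2\le\operatorname{tr}H=\sum_sc_s\le G^2L,$$
$$\|F\|^2\le\lambda/2,\qquad\|F\|_F^2\le G/2 .$$

*Proof.* The recursion is linear in $y$. The matrix $H$ is lower triangular with diagonal $(c_s)$, and $H'$ is its strictly lower triangular part. The definitions give
$$x_s^\top\Omega_{s-1}^{-1}z_s=(\lambda+\ell_s)k_s+\ell_s(y_s-h_s)=\lambda h_s .$$
Substituting $z_{s-1}=z_s-g_sx_s$ and using $\Omega_s\succeq\Omega_{s-1}$, we get
$$z_{s-1}^\top\Omega_{s-1}^{-1}z_{s-1}=z_s^\top\Omega_{s-1}^{-1}z_s-2\lambda g_sh_s+\ell_sg_s^2\ \ge\ z_s^\top\Omega_s^{-1}z_s-2\lambda g_sh_s .$$
Sum over $s$ and use $y=g+h$. For every $y$,
$$0\le\|Fy\|^2\le2\lambda\langle g,h\rangle\le\tfrac\lambda2\|y\|^2 .$$
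Hence $\|F\|^2\le\lambda/2$. As $F$ has $D$ rows, $\|F\|_F^2\le D\lambda/2=G/2$.

The inequality $\langle g,h\rangle\ge0$ gives $\|g\|^2+\|h\|^2\le\|y\|^2$. This bounds $\|H\|$ and $\|I-H\|$, and then $\|H'\|\le2$ because $c_s\le1$. The same inequality says that $\|Hy\|^2\le y^\top Hy$. Summing over coordinate vectors $y$ gives $\|H\|_F^2\le\operatorname{tr}H$. Finally, since $\lambda\le1$,
$$\sum_sc_s\le\frac1\lambda\sum_s\frac{\ell_s}{1+\ell_s}\le\frac1\lambda\log\frac{\det\Omega_n}{\det\Omega_0}\le\frac D\lambda\log(1+T)\le G^2L.\qquad∎$$

**Lemma 4.** *For arbitrary contexts, $U\ge\frac12E_B-11GL$.*

*Proof.* Let $e=(e_s(A_s))_{s\in\mathcal I}$. Then $e=X\mathbf w-\hat f$, $y=e+\epsilon$ and $\|e\|^2=E_B$. Take $v=\mathbf w$ in the definition of $U$. We have $\|\mathbf w\|^2\le N$ and
$$\langle y,h\rangle+\langle e,g\rangle=\langle e,y\rangle+\langle\epsilon,h\rangle .$$
Therefore
$$U\ge\tfrac34E_B-\tfrac14+\sum_s(1+c_s)e_s\epsilon_s+\Big(\sum_sk_s\epsilon_s+\frac{\|k\|^2}G\Big)+\sum_sc_s(\epsilon_s^2-1).$$
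The quantities $e_s,c_s,k_s$, and whether $s$ is an audit time of the given epoch, are all determined before $\epsilon_s$ is drawn. We apply (F2) to the three random terms.

- With $\eta=1/8$, the first is at least $-\frac14E_B-8L$.
- With $\eta=2/G$, the second is at least $-GL/2$.
- With $\eta=1/G$ and $\sum_sc_s^2\le G^2L$, the third is at least $-2GL$.

Adding these bounds proves the lemma. ∎

**Lemma 5.** *Suppose that contexts are reward-blind, and fix $B\in\mathcal B$. There is an auxiliary run that agrees with the real run throughout the epoch with budget $B$ and has the following property. Under a suitable conditioning, its contexts, treatments, labels, forecasts and probabilities are deterministic, while its audit errors from the start of that epoch onward are independent standard Gaussians.*

*Proof.* Condition on everything before the epoch starts. From then on, use the same random inputs as the real run, but keep the budget at $B$ and never empty $\mathcal I$. The two runs agree until the epoch ends.

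Condition further on the environment's seed, on all of the algorithm's random numbers, and on the errors at training times. Contexts depend only on the seed and past treatments. Forecasts depend only on the current context and the training data. Treatments depend only on forecasts and random numbers. By induction on time, all of these are now deterministic. The remaining audit errors are independent of the variables on which we conditioned. ∎

We prove the next two lemmas in the auxiliary run, at a fixed time, using (F3). A union bound over times transfers them to the real run.

**Lemma 6.** *For reward-blind contexts, $U\le13E_B+43GL$.*

*Proof.* Let $\bar v$ minimize $J(v)=\|Xv-\hat f\|^2+\|v\|^2/N$, and let $\bar e=X\bar v-\hat f$. By Lemma 5, the vectors $e,\bar e$ and the matrices $H,H',F$ are deterministic. We have $J(v)\ge\|\bar e\|^2+(v-\bar v)^\top\Omega_n(v-\bar v)$ and $X^\top g=z_n$. Maximizing over $v$ gives
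$$U\le\big(y^\top Hy-\operatorname{tr}H\big)+\frac{\|H'y\|^2}G+\Big(\bar e^\top(I-H)y-\tfrac14\|\bar e\|^2\Big)+\|Fy\|^2 .$$
Substitute $y=e+\epsilon$, and apply Lemma 3 and (F3) to the four terms:
$$\begin{aligned}
y^\top Hy-\operatorname{tr}H&\le E_B+2\sqrt{2LE_B}+2GL+2L&&\le2E_B+6GL,\\
\|H'y\|^2/G&\le(8E_B+4G^2L+24L)/G&&\le8E_B+28GL,\\
\bar e^\top(I-H)y-\tfrac14\|\bar e\|^2&\le\|\bar e\|\big(\sqrt{E_B}+\sqrt{2L}\big)-\tfrac14\|\bar e\|^2&&\le2E_B+4GL,\\
\|Fy\|^2&\le E_B+2G+3L&&\le E_B+5GL.
\end{aligned}$$
The right-hand sides sum to the claimed bound. ∎

**Lemma 7.** *For reward-blind contexts, $Z_b\le\frac32E_b+12bL$. If $b\ge\Gamma$, then also $Z_b\ge\frac12E_b-21bL$.*

*Proof.* Let $\mathbf f=(\sqrt{\omega_s}f_s)_s$, $\xi=(\sqrt{\omega_s}\epsilon_s)_s$ and $\beta=\mathbf f^\top Q\mathbf f\ge0$. By Lemma 5 only $\xi$ is random, and its covariance is at most $\rho I$. Expanding the statistic,
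$$Z_b=E_b-\beta+2\xi^\top(\mathbf f-\hat{\mathbf f}-Q\mathbf f)+\big[\xi^\top(I-Q)\xi-\mathbb E\,\xi^\top(I-Q)\xi\big].$$
Since $0\preceq Q\preceq I$, the linear term has variance at most $8\rho(E_b+\beta)$. By (F3), its absolute value is at most $\frac12(E_b+\beta)+8\rho L$.

We claim that $\operatorname{tr}(I-Q)\le2db$. If $b\ge N$, this holds because $\mathbf K$ has rank at most $D\le db$. If $b<N$, write $\mathbf K=\mathbf K_1+\mathbf K_2$, where the shared part $\mathbf K_1$ has rank at most $d$ and $\operatorname{tr}\mathbf K_2\le b$. The matrix $I-(I+\mathbf K_2)^{-1}$ has trace at most $b$. The matrix $(I+\mathbf K_2)^{-1}-Q$ has rank at most $d$ and norm at most 1. So $\operatorname{tr}(I-Q)\le b+d\le2db$.

As a quadratic form in $\epsilon$, the bracketed term therefore has Frobenius norm at most $\rho\sqrt{2db}\le\sqrt2\,b$, where we used $B\ge d$. Its operator norm is at most $\rho\le b$. By (F3), the bracketed term is at most $4bL$ in absolute value. Hence
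$$|Z_b-(E_b-\beta)|\le\tfrac12(E_b+\beta)+12bL .$$
This proves the first claim. The second follows if $\beta\le6bL$.

Write $\mathbf K=\Psi\Psi^\top$, where $\Psi$ has rows $\sqrt{\omega_s}(\phi_s^\top,\tau x_s^\top)$. Then $\mathbf f=\Psi\,(w_{pop},u_1/\tau,\dots,u_N/\tau)$ and $\Psi^\top Q\Psi\preceq I$. Thus
$$\beta\le1+\tau^{-2}\sum_i\|u_i\|^2 .$$
If $b\ge N$, this is at most $1+N\le2b$. If $\Gamma\le b<N$, the minimum in Definition 2 is attained at $r=0$, so $\sum_i\|u_i\|^2\le b^2/T$. Lemma 2 gives $\tau^{-2}\le5TL/b$, and therefore $\beta\le1+5bL\le6bL$. ∎

## C Lower Bounds

In this appendix $e_1,\dots,e_d$ are the coordinate vectors, and other notation is local to each proof. Action 0 always has feature vector zero, and "treating" means choosing action 1. In a *blank* context both actions have feature vector zero. Each proof draws the instance at random and bounds the average regret from below, which suffices.

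### C.1 Proof of Theorem 2(a)

This is the standard hypercube argument. Choose $M$ pairs $(i,j)\in[N]\times[d]$. Set the corresponding entries $w_{ij}$ to $\pm\Delta$ with independent uniform signs, where $\Delta=\frac12\sqrt{M/T}$. Set all other entries to zero. Then $\|w_i\|\le1$, and $r=0$ gives $\Gamma\le d+M/2\le2M$.

For each pair, present user $i$ with $\phi(S,1)=e_j$ for $\lfloor T/M\rfloor$ times. This fills at least $T/2$ times, and the rest are blank. Flipping one sign changes the law of the history by a Kullback–Leibler (KL) divergence of at most $2\Delta^2T/M=\frac12$. The total variation distance is then at most $\frac12$. So at each non-blank time the wrong action has average probability at least $\frac14$. The average regret is at least $T\Delta/8=\sqrt{MT}/16$. ∎

### C.2 Proof of Theorem 2(b)

A *cell* is a pair $(i,j)\in[N]\times[d-1]$. Let $M=N(d-1)$ and
$$\kappa=\frac{M^{-1/3}}{10},\qquad\Delta=\frac{M^{2/3}}{160R_0},\qquad\mu=2\Delta,\qquad q=\frac{\mu^2}\kappa .$$
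The assumption on $R_0$ gives $\mu\le\kappa$, $q\le\frac1{10}$ and $4\Delta\sqrt d\le1$.

**The instances.** Each user receives $\lfloor T/N\rfloor$ times on a fixed schedule. This fills $T'\ge T/2$ times, and the rest are blank. User $i$ passes through the cells $(i,1),\dots,(i,d-1)$ in order. In cell $(i,j)$ the feature vector is $\phi(S,1)=\frac12(e_d+e_j)$. After each treatment the current cell may be *retired*, and the user then moves to the next cell. A user whose cells are all retired sees blank contexts.

Under $P_0$, every user has $w_i=-2\Delta e_d$. Each treatment retires the cell with probability $q$, independently of everything else. Users are identical, contexts are reward-blind, and each treatment in a cell costs regret $\Delta$.

Under $P_1$, the cells have independent uniform signs $\theta_{ij}$, and
$$w_i=-2\Delta e_d+4\Delta\sum_j\theta_{ij}e_j .$$
These vectors have norm at most 1. The treatment effect in a cell with sign $\theta$ is $-\Delta+\mu\theta$.

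To define retirement under $P_1$, fix a cell. Let $Y_k$ be the reward of its $k$-th treatment plus $\Delta$. Starting from $x_0=0$, define
$$m_k=\tanh(x_{k-1}+\mu Y_k),\qquad m_k^\dagger=\operatorname{clip}(m_k/q),\qquad\tanh x_k=\frac{m_k-qm_k^\dagger}{1-q}.$$
The $k$-th treatment retires the cell with probability $q(1+\theta m_k^\dagger)/(1+\theta m_k)$. This number lies in $[0,1]$ because
$$1+\theta m_k=q(1+\theta m_k^\dagger)+(1-q)(1+\theta\tanh x_k).\tag{11}$$

**The posterior.** Suppose that the posterior mean of $\theta$ before the $k$-th treatment is $\tanh x_{k-1}$. Observing $Y_k$ changes it to $m_k$, so the sign $\theta$ has probability $(1+\theta m_k)/2$. Averaging over $\theta$, the retirement probability is exactly $q$. By (11), the posterior mean given survival is $\tanh x_k$. By induction these statements hold for every $k$.

Thus retirements have the same conditional law under $P_0$ and $P_1$. The conditional density of $Y_k$ under $P_1$, relative to its $\mathcal N(0,1)$ law under $P_0$, is
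$$e^{-\mu^2/2}\cosh(x_{k-1}+\mu Y_k)/\cosh x_{k-1}.\tag{12}$$

Call the sequence $(Y_1,\dots,Y_\sigma)$ up to retirement the *tape* of the cell. Tapes can be generated in advance, independently across cells. Under both laws, the history is the same function of the tapes and of independent randomness.

**The process $x_k$ stays small under $P_0$.** Under $P_0$ the length $\sigma$ is geometric with mean $1/q$ and independent of the $Y_k$. Extend $Y_k$ and $x_k$ to all $k$. Put $x'=x_{k-1}+\mu Y_k$. If $|m_k|\le q$, then $x_k=0$. Otherwise
$$|x_k|=|x'|+\tfrac12\log\Big(1-\frac{2q}{1+|m_k|}\Big)\le|x'|-\frac q2 .$$
In both cases $|x_k|\le(|x'|-q/2)_+$.

Let $\alpha=1/(2\kappa)$, $a=\alpha q/2=\alpha^2\mu^2\le\frac14$ and $C_k=\cosh(\alpha x_k)$. For $z\ge0$,
$$\cosh((z-a)_+)\le e^{-a}\cosh z+a .$$
For $z<a$ this follows from $1\le e^{-a}+a$. For $z\ge a$ it follows from $\cosh(z-a)=e^{-a}\cosh z+e^{-z}\sinh a$. Since $\mathbb E_0[\cosh(\alpha x')\mid x_{k-1}]=e^{a/2}C_{k-1}$, we obtain
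$$\mathbb E_0[C_k\mid x_{k-1}]\le e^{-a/2}C_{k-1}+a.\tag{13}$$
As $3(1-e^{-a/2})\ge a$, induction gives $\mathbb E_0C_k\le3$. Hence $\mathbb E_0x_k^2\le4/\alpha^2=16\kappa^2$.

By (13), $C_k-ak$ is a supermartingale. Stop it at $\sigma$ or when $|x_k|$ first exceeds 1, whichever comes first. Optional stopping and Fatou's lemma give
$$P_0\Big(\max_{k\le\sigma}|x_k|>1\Big)\le\frac{1+a/q}{\cosh\alpha}=\frac{1+\alpha/2}{\cosh\alpha}.$$
There are $M=(\alpha/5)^3$ cells, and $\alpha\ge5$. The function $(\alpha/5)^3(1+\alpha/2)/\cosh\alpha$ is decreasing on $[5,\infty)$ and is below $0.05$ at 5. So with $P_0$-probability at least $0.95$, every tape has $|x_k|\le1$ throughout.

**The two laws are close.** Let $\psi(x)=x^2/2-\log\cosh x$. Since $\psi''(x)=\tanh^2x\le x^2$, the function $x^4/12-\psi(x)$ is convex. By (12) and Jensen's inequality, one reward observed in state $x$ contributes to $\mathrm{KL}(P_0\|P_1)$ the amount
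$$\mathbb E_0\psi(x+\mu Y)-\psi(x)\le\frac{\mathbb E_0(x+\mu Y)^4-x^4}{12}=\frac{\mu^2x^2}2+\frac{\mu^4}4 .$$
At $x=x_{k-1}$ the expectation of this bound is at most $9\mu^2\kappa^2$. By the chain rule and the independence of $\sigma$, one tape contributes at most $9\mu^2\kappa^2/q=9\kappa^3$. All tapes together contribute at most $9M\kappa^3=0.009$. By Pinsker's inequality, the two laws of the history are within total variation distance $0.07$.

**The regret.** Let $W\le T'$ count the times at which the context is not blank, the current cell has state $x\ge-1$, and the algorithm does not treat. This is a function of the history.

Under $P_0$, the expected number of treatments in cells is at most $R_0/\Delta$. The expected number of retirements is therefore at most $qR_0/\Delta=M/4$. So in expectation at most $N/4$ users retire all their cells. It follows that
$$\mathbb E_0W\ge T'\big(1-\tfrac14-0.05\big)-R_0/\Delta,$$
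$$\mathbb E_1W\ge\mathbb E_0W-0.07\,T'\ge0.3\,T-R_0/\Delta .$$
Under $P_1$, at each time counted by $W$, the sign is $+1$ with posterior probability at least $(1-\tanh1)/2\ge\frac19$. Not treating then costs $\Delta$. Hence
$$\mathbb E_1\mathcal R(T)\ge\frac\Delta9\,\mathbb E_1W\ge\frac{M^{2/3}T}{4800R_0}-\frac{R_0}9 .$$
Since $M\ge dN/2$, the claim follows. ∎

### C.3 Proof of Theorem 2(c)

**The instances.** From the first $d-1$ coordinates form $\lfloor(d-1)/2\rfloor$ disjoint pairs. A cell is now a user together with a pair, so there are $M\in[dN/4,dN]$ cells. Let $\Delta=M/(10^4R_0)$. Present each cell for $\lfloor T/M\rfloor$ times. This fills the first $T'\ge T/2$ times, and the rest are blank. The feature vector is $\phi(S_t,1)=\frac12(e_d+z_t)$, where $z_t$ is a unit vector in the cell's coordinate plane.

Under $P_0$, every user has $w_i=-2\Delta e_d$. Under $P_1$, we add $6\Delta\theta$ to $w_i$ for each cell of user $i$. The vectors $\theta$ are independent, and each is uniform on the four signed coordinate vectors of its plane. Then $\|w_i\|^2\le18d\Delta^2\le1$. The treatment effect is $-\Delta+a_t(\theta)$, where $a_t(\theta)=3\Delta z_t^\top\theta$.

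Let $\pi_t(\theta)$ be proportional to the product of $\exp\big(a_s(\theta)(R_s+\Delta)-a_s(\theta)^2/2\big)$ over earlier treatments in the current cell. Under both laws, choose $z_t$ orthogonal to the mean of $\pi_t$, by the same deterministic rule. Under $P_1$, $\pi_t$ is the posterior of the current cell, and cells are independent given the history.

Some $\theta$ has $z_t^\top\theta\ge1/\sqrt2$, and hence treatment effect at least $\Delta$. Therefore
$$\mathbb E_1\mathcal R(T)\ge\Delta\,\mathbb E_1W,\qquad W=\sum_{t\le T'}\mathbf 1\{A_t=0\}\min_\theta\pi_t(\theta)\in[0,T'/4].$$

**Truncation.** Let $n=\lceil10R_0/\Delta\rceil\le11R_0/\Delta$. Consider the truncated algorithm that stops treating after $n$ treatments, with laws $P_0'$ and $P_1'$. Because $\sum_\theta\pi_t(\theta)a_t(\theta)=0$, the chi-squared divergence between the conditional laws of a treated reward is
$$\sum_{\theta,\theta'}\pi_t(\theta)\pi_t(\theta')\big(e^{a_t(\theta)a_t(\theta')}-1\big)\le81\Delta^4 .$$
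Since $R_0\ge M^{3/2}$, this gives $\mathrm{KL}(P_1'\|P_0')\le81\Delta^4n<10^{-9}$. By Markov's inequality, the algorithm reaches $n$ treatments by time $T'$ with $P_0$-probability at most $0.1$. This event is unaffected by truncation, so its $P_1$-probability is at most $\frac14$.

**The regret.** Under $P_1'$, the mutual information between the vectors $\theta$ and the history is at most the average KL divergence of the conditional law from $P_0'$. This is at most $\frac92\Delta^2n\le M/200$. The information is additive over cells and nondecreasing in time. By the inequalities of Pinsker and Jensen, the expected total variation distance from $\pi_t$ to the uniform distribution, averaged over $t\le T'$, is at most $\frac1{20}$. Hence $\mathbb E_1'W\ge T'/5-n/4$.

The original and truncated algorithms agree up to time $T'$ with $P_1$-probability at least $\frac34$. Thus
$$\mathbb E_1W\ge\frac{T'}5-\frac n4-\frac{T'}{16}\ge\frac T{16}-\frac n4 .$$
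Multiplying by $\Delta$ gives $\mathbb E_1\mathcal R(T)\ge10^{-6}dNT/R_0-3R_0$. ∎
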